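# Mode Spectrum of Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rigidity of a planted solution of dictionary learning is governed by the modes of deformation around it. Sakata and Kabashima counted the modes that cost no energy. We ask how stiff the other modes are, and answer rigorously when dimension, sparsity and sample size are all proportional to the number $N$ of atoms. We obtain the limiting spectrum of the Hessian. Above the rigidity threshold, exactly $N$ modes are marginal, and the next eigenvalue converges to an explicit positive number. These results yield closed forms for the two susceptibilities and for the low-noise free energy of Bayes-optimal learning. All three differ from the replica predictions throughout the rigid phase.

## Introduction

Many signals are combinations of a few elementary patterns, called atoms. Dictionary learning (DL) seeks these atoms by factorizing an $M\times P$ data matrix into an $M\times N$ dictionary and a sparse $N\times P$ coefficient matrix. The first uniqueness guarantee required combinatorially many samples [1].

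Using the replica method, Sakata and Kabashima [2] predicted that $P=O(N)$ samples suffice. The susceptibilities of their success solution become finite at a critical sample ratio. They explained this by counting *marginal modes*, the deformations of the planted factors that leave the product unchanged to first order. The calculation was later extended to Bayes-optimal learning [3,4].

Its accuracy has been debated since. Maillard et al. [5] argued that its Gaussian ansatz neglects relevant correlations, and tested this on rotationally invariant models, whose factors cannot be recovered. Barbier et al. [6] conjectured, for a symmetric model, that the ansatz is nevertheless exact in the phase where the factors can be recovered. Mathematical work on DL includes combinatorial criteria for rigidity [7], local stability theorems [8] and minimax bounds [9]. To our knowledge, none of it determines the spectrum of the linearized problem or the free energy of the success phase.

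In this paper, we examine the modes that are *not* marginal. Our main result is their limiting spectrum, including the exact stiffness of the softest one. We then prove that this spectrum determines the free energy at low noise, with the large system limit taken first. The threshold of [2] is correct for $M\le N$, but the replica values above it are not, and we give the corrections.

## Problem setting

Let $M=\lfloor\alpha N\rfloor$ and $P=\lfloor\gamma N\rfloor$, with $\gamma>1$ and $0<\rho<\min(\alpha,1)$. The planted dictionary $D$ has standard Gaussian entries and columns $d_i$. The planted coefficients are $X_{il}=S_{il}\xi_{il}$, where $S_{il}$ is Bernoulli$(\rho)$ and $\xi_{il}$ is standard Gaussian. All these variables are independent. Write $u=(D,X)$ and $f(D,X)=N^{-1/2}DX$. The norm $\|\cdot\|$ is Euclidean or Frobenius.

We consider the cost of [2] with the correct sparsity,
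$$
\tfrac12\|f(v)-f(u)\|^2,\qquad v\in E_S, \tag{1}
$$
where $E_S$ is the space of pairs whose second matrix is supported on $S$. Its dimension is $n=MN+|S|$. The Hessian of (1) at $u$ is $H=J^{\rm T}J$, where
$$
J(A,B)=N^{-1/2}(AX+DB),\qquad (A,B)\in E_S. \tag{2}
$$
Our goal is to describe its eigenvalues $\lambda_1\le\dots\le\lambda_n$. The kernel always contains the $N$-dimensional space of *scaling modes* $(D\Lambda,-\Lambda X)$, with $\Lambda$ diagonal.

We use the abbreviations
$$
g=(\alpha-\rho)\gamma-\alpha,\qquad g_1=(1-\rho)\gamma-1,\qquad
\gamma_*=\max\Big\{\frac{\alpha}{\alpha-\rho},\frac1{1-\rho}\Big\}. \tag{3}
$$
Thus $\gamma>\gamma_*$ means that $g,g_1>0$. For $\alpha\le1$, $\gamma_*$ is the ratio $\gamma_{\rm S}$ of [2].

## Random matrix approach

Put $K=D^{\rm T}D/N$, $W=DD^{\rm T}/N$ and $\Xi=X^{\rm T}X/N$. Let $\mu$ and $\nu$ be the limiting Marchenko–Pastur laws of $K$ and $XX^{\rm T}/N$. The upper edge of $\mu$ is $k_+=(1+\sqrt\alpha)^2$, and the lower edge of $\nu$ is $x_-=\rho(\sqrt\gamma-1)^2$. Brackets $\langle\cdots\rangle$ denote the average over independent variables
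$$
k\sim\mu,\qquad x\sim(1-\gamma^{-1})\delta_0+\gamma^{-1}\nu .
$$
The second law is the limiting law of $\Xi$.

Let $I_D$ and $I_X$ project onto the two components of $E_S$, and let $\mathcal S$ project $\mathbb R^{N\times P}$ onto the coordinates in $S$. For a function $c(k,x)$, write $c(K,\Xi)$ for $c(K\otimes I,I\otimes\Xi)$. Eliminating $A$ by a Schur complement gives
$$
\det(H+aI_D+bI_X)=\det(a+XX^{\rm T}/N)^M\,\det\big(b+\mathcal S\,c_a(K,\Xi)\,\mathcal S\big), \tag{4}
$$
where $c_a(k,x)=ak/(a+x)$ and the last determinant is taken on the range of $\mathcal S$. Although $\mathcal S$ and $\Xi$ come from the same matrix, $\mathcal S$ is asymptotically free from $c_a(K,\Xi)$. This leads to our first result.

**Theorem 1.** *For $a,b>0$, the quantity $N^{-2}\ln\det(H+aI_D+bI_X)$ converges in $L^1$ to*
$$
L(a,b)=\alpha\!\int\!\ln(a+x)\,d\nu+\gamma\min_{0<t<1/b}\Big\{\langle\ln(1+tc_a)\rangle+\rho\ln\frac\rho t+(1-\rho)\ln\frac{1-\rho}{1-bt}\Big\}. \tag{5}
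$$
*Moreover, $N^{-2}\dim\ker H\to\max(0,-g,-g_1)$ in probability.*

The proofs of all results are given in the appendices.

## Physical implications

Since $\|H\|_{\rm op}$ is bounded with high probability, Theorem 1 determines the density of states. The measure $N^{-2}\sum_j\delta_{\lambda_j}$ converges to the measure $\mathcal N$ characterized by
$$
\int\ln(\lambda+a)\,d\mathcal N(\lambda)=L(a,a).
$$
The second assertion of the theorem gives the limit of the marginal mode count studied numerically in [2].

The parameters $a$ and $b$ probe the two factors separately. Their responses to a small random linear perturbation of the cost, with the marginal modes removed, are the susceptibilities
$$
\chi_D=\lim\frac{\operatorname{Tr}I_DH^+}{MN},\qquad \chi_X=\lim\frac{\operatorname{Tr}I_XH^+}{NP}, \tag{6}
$$
where $H^+$ is the pseudo-inverse. The entropy of small thermal fluctuations is governed by
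$$
L_0=\lim N^{-2}\sum_{\lambda_j>0}\ln\lambda_j .
$$

Theorem 1 alone does not determine these limits, because a single very soft mode could dominate (6). Nor does it show that small fluctuations account for the free energy, because distant solutions could also contribute. The next two theorems settle these points.

## Actual gap and free energy

Call a pair $\lambda,t>0$ *admissible* if
$$
\lambda(1+tk_+)<x_-\qquad\text{and}\qquad(1+\lambda t)\Big\langle\frac{x-\lambda}{x-\lambda(1+tk)}\Big\rangle<1-\rho. \tag{7}
$$
Let $\lambda_*$ be the supremum of $\lambda$ over admissible pairs.

**Theorem 2.** *Let $\gamma>\gamma_*$. Then $\lambda_*$ is positive and is the lower edge of $\mathcal N$, and $\lambda_{N+1}\to\lambda_*$ in probability. In particular, with probability tending to one, the scaling modes are the only marginal modes.*

*As $\gamma\downarrow\gamma_*$, the gap $\lambda_*$ is of order $(\gamma-\gamma_*)^2$ if $\alpha\ne1$, and of order $(\gamma-\gamma_*)^3$ if $\alpha=1$.*

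**Corollary.** *For $\gamma>\gamma_*$, the limits $\chi_D$, $\chi_X$ and $L_0$ exist in probability, and*
$$
\chi_D=\frac{\alpha}{\rho g}+\frac{\rho\gamma^2}{(\gamma-1)\,g\,g_1},\qquad
\chi_X=\frac{\rho\gamma}{g}+\frac{\rho^2\gamma}{g\,g_1}, \tag{8}
$$
$$
L_0=g\ln\frac{\alpha\gamma}{g}+\alpha\ln(\gamma\rho)+\gamma\rho\ln\alpha-\alpha-\gamma\rho-\Delta, \tag{9}
$$
*where*
$$
\Delta=\gamma\int_0^\rho\ln\frac{1-s}{1-\gamma s/(\gamma-1)}\,ds>0 .
$$

The first terms in (8) are the replica values, which follow from the free energy of [2] and are written out in [3]. The true solution is therefore always more susceptible than predicted. At $\alpha=0.5$, $\rho=0.1$, $\gamma=2$, a case simulated in [2], $\chi_X$ equals $3/4$ rather than $2/3$. For square dictionaries $g=g_1$, so the susceptibilities diverge with exponent $2$ rather than $1$.

Now let $Y=f(u)+\sigma Z$, where $Z$ is an independent standard Gaussian matrix. The mutual information is
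$$
I(u;Y)=-\frac{MP}{2}-\mathbb E\ln\int e^{-\|Y-f(v)\|^2/2\sigma^2}\,d\mathbb P(v),
$$
where $\mathbb P$ is the law of $u$. It is thus the free energy of Bayes-optimal DL, up to normalization. The integral runs over all dictionaries and all supports. Let $h_2$ denote the binary entropy in nats.

**Theorem 3.** *Let $\gamma>\gamma_*$, and put*
$$
\mathcal I(\sigma)=(\alpha+\gamma\rho)\ln\frac1\sigma+\gamma h_2(\rho)+\frac{L_0}{2}. \tag{10}
$$
*Then $\displaystyle\lim_{\sigma\to0}\limsup_{N\to\infty}\big|N^{-2}I(u;Y)-\mathcal I(\sigma)\big|=0$.*

The free entropy $\phi_{\rm S}$ of the success solution in [3], converted to a mutual information, is (10) with $\Delta$ omitted. It therefore overestimates the information by $\Delta/2$ in the low-noise limit. In particular, the analogue of the conjecture of [6] fails for this model. Our result makes no claim about the symmetric model of [6] itself.

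## Summary and discussion

We have determined the density of states and the gap of the planted solution, for every sample ratio above the rigidity threshold. They give the exact susceptibilities and the exact low-noise free energy.

The corrections to the replica values involve a second count, $g_1$. While $g$ compares equations with unknowns, $g_1$ compares the number of zeros of $X$ with the $N^2$ parameters of the mixing $(D,X)\mapsto(DG^{-1},GX)$. This count is absent from the replica formulas, but it affects the answer even when it does not set the threshold.

We have not treated overestimated sparsity or noise of arbitrary strength, and the proofs give no efficient learning algorithm. Equations (8)–(10) provide a test for any theory of the full phase diagram.

## Appendix A: Derivation of eq. (5)

We write $\operatorname{tr}$ for a normalized trace and $s_l=\{i:S_{il}=1\}$. The abbreviation w.h.p. means with probability tending to one, and w.o.p. means with failure probability smaller than every power of $N$. Constants $C$ may change from line to line. We use without comment the Marchenko–Pastur law, the convergence of its extreme eigenvalues, and the standard tail bounds for the norms of $D$ and $X$.

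Let $p$ be a projection of trace $\rho$ that is free from a bounded self-adjoint variable $c$. Denote by $\mu_c$ the law of $pcp$ on the range of $p$.

**Lemma 1.** *Let $c(k,x)$ be continuous near the support of $(k,x)$. The spectral law of $\mathcal Sc(K,\Xi)\mathcal S$ on the range of $\mathcal S$ converges in probability to $\mu_c$.*

For results of this kind with an independent mask and no tensor structure, see [10].

*Proof.* By uniform approximation we may assume that $c$ is a polynomial. Resampling one column of $D$ or of $X$ changes the matrix by rank $O(N)$, while its size is of order $N^2$. The Efron–Stein inequality then shows that the spectral law concentrates. It remains to identify the expected traces of words in $\mathcal S$, $K\otimes I$ and $I\otimes\Xi$.

*Decoupling.* A word with $r\ge1$ factors $\Xi$ has normalized trace
$$
\frac1{PN^r}\sum_{i_1,\dots,i_r}\ \sum_{l_1,\dots,l_r}T(l)\prod_{j=1}^rX_{i_jl_{j-1}}X_{i_jl_j},\qquad l_0=l_r .
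$$
Here $T(l)$ is the normalized trace of a word in $K$ and the coordinate projections onto $s_{l_1},\dots,s_{l_r}$.

By sign symmetry, a term has zero mean unless every entry of $X$ occurs an even number of times. There are $O(N^{r+1})$ such terms, and all but $O(N^r)$ of them traverse a tree with each edge used twice. Resampling $d_i$ and row $i$ of $S$ changes the word in $T(l)$ by bounded rank, so $\operatorname{Var}T(l)=O(1/N)$. We may therefore replace $T(l)$ by its mean, and the product by $\rho^r$ on the trees.

The same computation applies when $\Xi$ is built from an independent Gaussian matrix of variance $\rho$. We may thus assume that it is built in this way.

*Freeness.* Condition on $K$ and $\Xi$. Let $A,A_1,\dots$ denote polynomials in $K$ with their normalized traces subtracted, and let $B$ denote such a polynomial in $\Xi$. By orthogonal invariance and concentration on the sphere, all their entries are at most $N^{-1/2+o(1)}$ w.o.p.

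Put $\zeta=\mathcal S-\rho$, with diagonal blocks $\zeta_l$. A centered polynomial in $K\otimes I$ and $I\otimes\Xi$ is a combination of terms $A\otimes I$ and $q(K)\otimes B$, with $q$ a polynomial. It suffices to show that
$$
\mathbb E\operatorname{tr}(\zeta C_1\zeta C_2\cdots\zeta C_m)\to0 \tag{11}
$$
when every $C_j$ has one of these two forms.

Consider first a *string* $\phi=\zeta_lA_1\zeta_l\cdots A_{m-1}\zeta_l$. In an entry of $\mathbb E\phi$, every index must occur at least twice, so there are at most $m/2$ distinct indices. The off-diagonal entries are therefore at most $N^{-3/2+o(1)}$, and the diagonal entries at most $N^{-1/2+o(1)}$. Hence
$$
\|\mathbb E\phi\|_{\rm op}\le N^{-1/2+o(1)} .
$$
This proves (11) when no factor $B$ occurs.

If $r\ge1$ factors $B$ occur, they cut the word into strings with sample indices $l_1,\dots,l_r$. There are $O(N^{(r+s)/2})$ index tuples in which exactly $s$ values occur once. The corresponding $s$ strings may be replaced by their means. These tuples contribute at most
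$$
P^{-1}N^{(r+s)/2}\,N^{-r/2}\,N^{-s/2}\,N^{o(1)}\to0 .\qquad\square
$$

For $\omega<\min c$, put
$$
G(\omega)=\langle(c-\omega)^{-1}\rangle,\qquad F(\omega)=\omega+\frac{1-\rho}{G(\omega)},
$$
and let $G_p(\lambda)=\int(y-\lambda)^{-1}d\mu_c(y)$. We need the following form of the standard compression formula.

**Lemma 2.** *The lower edge of $\mu_c$ is $\sup F$. Below this edge, $\rho G_p(\lambda)=G(\omega)$, where $\omega$ is the smallest root of $F(\omega)=\lambda$.*

*Proof.* Near $\lambda=-\infty$, the identity is the rule $R_{\mu_c}(z)=R_c(\rho z)$ for $R$-transforms [11, Lecture 14]. Recall that the Stieltjes transform of a positive measure cannot be continued analytically through the lower edge of its support.

The function $F$ is concave, since $1/G$ is a harmonic mean of affine functions, and it tends to $-\infty$ at $-\infty$. The smallest root is therefore analytic for $\lambda<\sup F$. So the edge is at least $\sup F$, and the identity holds in this range.

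Conversely, $\omega(\lambda)=\lambda-(1-\rho)/(\rho G_p(\lambda))$ has positive derivative below the edge. Thus $G$ continues analytically over its range. That range must lie below $\min c$, and $F(\omega(\lambda))=\lambda$ there. $\square$

*Proof of Theorem 1.* By (4) and Lemma 1, we must identify $\rho\int\ln(b+y)\,d\mu_{c_a}(y)$ with the minimum in (5). The expression in braces is convex in $\ln t$, and its minimizer satisfies
$$
(1-bt)\langle(1+tc_a)^{-1}\rangle=1-\rho .
$$
This is the equation $F(-1/t)=-b$, whose root is unique. The $b$-derivative of the minimum is $(1-\rho)t/(1-bt)=G(-1/t)$, which equals $\rho G_p(-b)$ by Lemma 2. Both quantities are $\rho\ln b+o(1)$ as $b\to\infty$, so they agree. Moment bounds on $\|H\|_{\rm op}$ give convergence in $L^1$.

W.h.p. $X$ has full row rank. Then $\ker H$ is isomorphic to the kernel of $\mathcal Sc_0(K,\Xi)\mathcal S$ on the range of $\mathcal S$, where $c_0=k\,\mathbf 1_{x=0}$. Its dimension is at least $|S|-\min(M,N)(P-N)$. Lemma 1 gives the matching upper bound, because two free projections of traces $\rho$ and $\tau$ intersect in trace $(\rho+\tau-1)_+$. $\square$

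## Appendix B: Derivation of the gap and eqs. (8), (9)

**Positivity and upper bound.** Put $\delta=(1-\gamma^{-1})\min(\alpha,1)-\rho>0$. The second condition in (7) can be written
$$
(1-\gamma^{-1})\int_{k>0}\frac{d\mu}{1+tk}+\mathcal E<\delta .
$$
Here $\mathcal E\ge\lambda t/\gamma$, and $\mathcal E\le C\lambda t$ whenever $\lambda(1+tk_+)\le x_-/2$. For large $t$, the integral is of order $1/t$ if $\alpha\ne1$, and of order $t^{-1/2}$ if $\alpha=1$. This proves that $\lambda_*>0$ and gives the two exponents. Admissible values of $t$ are bounded away from zero, so $\lambda_*<x_-$.

Take $\lambda_*<\lambda<\lambda'<x_-$, and apply Lemma 2 to $c=c_{-\lambda}$. The conditions (7) say precisely that $-1/t<\min c$ and $F(-1/t)>\lambda$. No such $t$ exists, and $\min c<0$, so the lower edge of $\mu_c$ is at most $\lambda$.

The Schur complement of $H-\lambda'$ is $\mathcal Sc_{-\lambda'}(K,\Xi)\mathcal S-\lambda'$, and $c_{-\lambda'}\le c_{-\lambda}$. By Lemma 1, a positive fraction of its eigenvalues are negative. Hence w.h.p. a positive fraction of the eigenvalues of $H$ lie below $\lambda'$.

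For the lower bound, fix an admissible pair $(\lambda,t)$ and a small $\varepsilon>0$. We show in three steps that $\lambda_{N+1}\ge\lambda-C\varepsilon$ w.h.p., with $C$ independent of $\varepsilon$.

**Step 1: averaging over supports.** With $z=1+tk$, define
$$
U(k)=\int\frac{z\,d\nu(x)}{x-\lambda z},\qquad\Sigma(k)=1+\rho U(k).
$$
These functions are positive and continuous near $[0,k_+]$. The Marchenko–Pastur equation gives
$$
\frac1U+\lambda=\frac{\gamma\rho}{\Sigma+tk},\qquad\frac{\Sigma}{\Sigma+tk}=\mathbb E_x\,\frac{x-\lambda}{x-\lambda z}. \tag{12}
$$
Now use Lemma 2 with $c=k/\Sigma(k)$. By (7) and (12),
$$
(\lambda+1/t)\,G(-1/t)<1-\rho,
$$
that is, $F(-1/t)>\lambda$. The smallest root of $F(\omega)=\lambda$ is therefore $\omega=-1/t'$ with $0<t'<t$.

From now on, $U$ and $\Sigma$ denote the matrices $U(W)$ and $\Sigma(W)$. The matrix $Q=D^{\rm T}\Sigma^{-1}D/N$ is orthogonally invariant, and its limiting law is that of $c$. By Cauchy–Schwarz, the set of unit vectors with $v^{\rm T}Qv\le\lambda+\eta$ has squared Gaussian width at most
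$$
(\lambda+\eta+1/t)\operatorname{Tr}(Q+1/t)^{-1}.
$$
For a small fixed $\eta>0$, this is below $(1-\rho-\eta)N$ w.o.p.

Gordon's theorem [12] states that a uniform random subspace of codimension $m$ misses a closed subset of the sphere of width $w<\sqrt m-1$, except with probability $Ce^{-(\sqrt m-1-w)^2/C}$. Consequently, a Bernoulli support $s$ satisfies $Q_{ss}\succeq\lambda+\eta$ w.o.p.

Let $\Gamma_s$ be $(Q_{ss}-\lambda)^{-1}$ padded with zeros. Asymptotic freeness and concentration for Haar conjugation show that $|s|^{-1}\operatorname{Tr}\Gamma_s$ concentrates at $G_p(\lambda)$. The law of $\Gamma_s$ is invariant under rotations of $\mathbb R^s$, so the same holds for each diagonal entry. By Lemma 2, w.o.p.
$$
\Big|(\lambda-\omega)(\Gamma_s)_{jj}-\frac{1-\rho}{\rho}\Big|\le\varepsilon\qquad(j\in s). \tag{13}
$$
W.h.p. over $D$, these properties hold w.o.p. conditionally on $D$. This remains true after fixing or flipping a coordinate of $s$. We discard the exceptional supports in the averages below, at a cost smaller than every power of $N$.

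Put $v_j=e_j-\Gamma_{s\setminus j}\,Qe_j$, which does not depend on whether $j\in s$. By the Schur formula, row $j$ of $(Q-\omega)\Gamma_s-I$ equals
$$
(\lambda-\omega)(\Gamma_s)_{jj}\,v_j^{\rm T}\quad\text{if }j\in s,\qquad\qquad -v_j^{\rm T}\quad\text{if }j\notin s .
$$
The matrix with rows $v_j^{\rm T}$ has bounded norm, since these rows are bounded multiples of rows of $\Gamma_s$ or of $I-Q\Gamma_s$. By (13), the coefficient of $v_j^{\rm T}$ is $(\mathbf 1_{j\in s}-\rho)/\rho$ up to an error $\varepsilon$.

Average over $s$ conditionally on $i\in s$. The main term vanishes in every row except row $i$. Therefore, in operator norm,
$$
\mathbb E[\Gamma_s\mid D,\ i\in s]=(Q+1/t')^{-1}+(\text{rank at most one})+O(\varepsilon).
$$

Define
$$
R_l=\Sigma^{-1}-N^{-1}\Sigma^{-1}D\,\Gamma_{s_l}D^{\rm T}\Sigma^{-1}.
$$
Given $D$, these matrices are independent and bounded. By the matrix Hoeffding inequality [13], an average of $P$ such matrices is within $\varepsilon$ of its mean, except with probability $CNe^{-\varepsilon^2P/C}$. With the Woodbury identity, this gives w.h.p., for all $i$,
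$$
\frac1N\sum_lS_{il}R_l=\gamma\rho\,(\Sigma+t'W)^{-1}+(\text{rank at most one})+O(\varepsilon).
$$
A symmetric matrix within $C\varepsilon$ of a rank-one matrix has at most one eigenvalue below $-C\varepsilon$. Using $t'<t$ and (12), we obtain bounded vectors $w_i$, depending only on $(D,S)$, such that
$$
\frac1N\sum_lS_{il}R_l+w_iw_i^{\rm T}\succeq U^{-1}+\lambda-C\varepsilon . \tag{14}
$$

We now condition on such a pair $(D,S)$, with $\|W\|_{\rm op}\le C$ and $|s_l|/N\to\rho$ uniformly in $l$. Let $\tilde J$ be $J$ with the $N$ additional outputs $w_i^{\rm T}Ae_i$, and let $\tilde H=\tilde J^{\rm T}\tilde J$. Since $\tilde H-H$ has rank at most $N$, it suffices to prove that $\tilde H\succeq\lambda-C\varepsilon$ w.h.p.

**Step 2: the free model.** Define $\tilde J_m$ by tensoring all spaces with $\mathbb R^m$ and replacing each $\xi_{il}$ by an independent $m\times m$ matrix with i.i.d. $N(0,1/m)$ entries. Thus $\tilde J_1=\tilde J$.

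Write the random part of $\tilde J_m$ as $\sum_e\xi_eT_e$, with standard Gaussians $\xi_e$. Its *free model* replaces $\xi_e$ by $\ell_e+\ell_e^*$, where the $\ell_e$ are creation operators on full Fock space and $\ell_e^*\ell_{e'}=\delta_{ee'}$. We bound this model in the manner of Lehner [14].

Put $\mathcal L=\sum T_e\otimes\ell_e$ and $\mathcal M=\sum T_e\otimes\ell_e^*$. Let $U$ act on each column of $A$, and put $R=\bigoplus_lR_l$. Suppressing identity factors, we have
$$
\mathcal L^*R\mathcal L=\bigoplus_i\frac1N\sum_lS_{il}R_l,\qquad I+\mathcal MU\mathcal M^*=\Sigma+o(1).
$$
Decompose an input into Fock levels $(A_j,B_j)_{j\ge0}$, and set $A_{-1}=0$. For $j\ge-1$, the output of $J$ at level $j+1$ is
$$
y_{j+1}=\mathcal LA_j+\mathcal MA_{j+2}+N^{-1/2}DB_{j+1}.
$$
We claim that
$$
\|y_{j+1}\|^2+(A_{j+2},U^{-1}A_{j+2})-\lambda\|B_{j+1}\|^2\ \ge\ (\mathcal LA_j,R\,\mathcal LA_j)-o(1)\big(\|A_j\|^2+\|B_{j+1}\|^2\big).
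$$
Indeed, minimizing the first two terms over $A_{j+2}$ gives the quadratic form of $(I+\mathcal MU\mathcal M^*)^{-1}$ at $\mathcal LA_j+N^{-1/2}DB_{j+1}$. Replace this operator by $\Sigma^{-1}$. Since $Q_{s_ls_l}\succ\lambda$, we can then minimize over $B_{j+1}$, which gives $R$.

Sum the claim over $j$, add the extra outputs, and use (14). The terms with $U^{-1}$ on the left are cancelled by those on the right. Hence the free model of $\tilde H_m=\tilde J_m^{\rm T}\tilde J_m$ has spectrum in $[\lambda_0,C_0]$, where $\lambda_0=\lambda-C\varepsilon$. The constant $C_0\ge\lambda+1$ is independent of $N$ and $m$.

**Step 3: return to $m=1$.** We use the following theorem of Bandeira, Boedihardjo and van Handel [15]. Let $\mathcal X=A_0+\sum\xi_eA_e$ be a self-adjoint Gaussian matrix of size $d$. Put $\varsigma^2=\|\sum A_e^2\|_{\rm op}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then, with probability at least $1-e^{-\tau^2}$, the spectrum of $\mathcal X$ lies within distance
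$$
C\big(\sqrt{v\varsigma}\,(\ln d)^{3/4}+v\tau\big)
$$
of the spectrum of its free model.

Apply this to
$$
\mathcal X=\begin{pmatrix}0&\tilde J_m^{\rm T}\\ \tilde J_m&I\end{pmatrix}.
$$
A number $z\ne1$ is in its spectrum exactly when $z(z-1)$ is in that of $\tilde H_m$, and likewise for the free model. Here $\varsigma=O(1)$. The coefficients $A_e$ are mutually orthogonal with squared Frobenius norm $O(1/m)$, so $v=O(m^{-1/2})$.

Put $m_0=\lceil\ln^8N\rceil$. If $m$ is a fixed multiple of $m_0$, the spectrum of $\tilde H_m$ therefore lies within $o(1)$ of $[\lambda_0,C_0]$, except with probability $e^{-\ln^4N}$.

For $m=1$ the theorem gives no such conclusion, so we extrapolate in $1/m$. Interpolation in the inverse dimension is inspired by the polynomial method [16], and the comparison with scalar Wishart moments goes back to [17].

Fix a large constant $\kappa$, put $r=\lceil\kappa\ln N\rceil$, and expand $\mathbb E\operatorname{tr}(C_0-\tilde H_m)^{2r}$ into at most $C^r$ words. Group the coordinates into $N$ atom blocks and $P$ sample blocks. Deterministic factors stay within a block. Random factors lead alternately from an atom block to a sample block and back.

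For a word with $2s\le4r$ random factors, Wick's formula thus produces the same pairings as for $\mathbb E\operatorname{tr}(\mathsf G\mathsf G^{\rm T})^s$, with $\mathsf G$ a real Gaussian matrix. A pairing leaves $s+1-j$ block indices free, for some $0\le j\le s$, and equally many indices in $\{1,\dots,m\}$. Its contribution is $m^{-j}$ times a number that is independent of $m$ and bounded by $C^rN^{-j}$.

To count the pairings, take $\mathsf G$ of size $2r\times2r$ with variance $1/(2r)$. Each pairing then contributes $(2r)^{-j}$, and the total is at most $\mathbb E\|\mathsf G\|_{\rm op}^{2s}\le C^r$. So at most $C^r(2r)^j$ pairings have a given $j$. We conclude that
$$
\mathbb E\operatorname{tr}(C_0-\tilde H_m)^{2r}=\sum_{j\ge0}b_jm^{-j},\qquad|b_j|\le C^r(r/N)^j, \tag{15}
$$
with $b_j$ independent of $m$.

Since $C^r$ is bounded by a fixed power of $N$, there is a constant $j_0=j_0(\kappa)$ with $\sum_{j>j_0}|b_j|\le1$. At $m=m_0,2m_0,\dots,(j_0+1)m_0$, the left side of (15) is at most $(C_0-\lambda_0+o(1))^{2r}+1$. Here the exceptional event is handled by Cauchy–Schwarz and (15) with $2r$ in place of $r$.

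Lagrange interpolation of a polynomial of degree $j_0$, from these values of $1/m$ to the value $1$, loses a factor $O(m_0^{j_0})=N^{o(1)}$. Markov's inequality now gives
$$
\mathbb P\big(\lambda_{\min}(\tilde H)<\lambda_0-\varepsilon\big)\le N^{2+o(1)}\Big(\frac{C_0-\lambda_0+o(1)}{C_0-\lambda_0+\varepsilon}\Big)^{2r},
$$
which tends to zero for large $\kappa$. This proves Theorem 2. $\square$

*Proof of the Corollary.* Add to $H$ the projection onto its kernel. This change of rank $N$ does not affect (5). By Theorem 2, the normalized log-determinant then has bounded first and second derivatives on $a,b\ge0$ w.h.p. Hence
$$
L_0=L(0,0),\qquad\alpha\chi_D=\partial_aL(0,0),\qquad\gamma\chi_X=\partial_bL(0,0),
$$
where the atom $x=0$ contributes $c_a=k$ for all $a$.

At the origin, the minimizer solves $\int tk/(1+tk)\,d\mu=q$, where $q=\rho\gamma/(\gamma-1)$. The Marchenko–Pastur equation gives
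$$
t=\frac q{(\alpha-q)(1-q)}=\frac{\rho\gamma(\gamma-1)}{g\,g_1}.
$$
Using $\int k\,d\mu=\alpha$ and $\int x^{-1}d\nu=1/(\rho(\gamma-1))$, we find
$$
\chi_D=\frac{1+t}{\rho(\gamma-1)},\qquad\chi_X=(1-\rho)t,
$$
which is (8).

The minimum of $\int\ln(1+tk)\,d\mu-q\ln t$ has $q$-derivative $-\ln t$ and vanishes as $q\to0$. Also $\int\ln x\,d\nu=\int_0^1\ln(\rho(\gamma-s))\,ds$. Therefore
$$
L_0=\alpha\int_0^1\ln\big(\rho(\gamma-s)\big)\,ds+(\gamma-1)\int_0^q\ln\frac{(\alpha-s)(1-s)}{s}\,ds-\gamma h_2(\rho).
$$
Evaluating the integrals gives (9). $\square$

## Appendix C: Derivation of eq. (10)

Constants $C$ here do not depend on $\sigma$, $\delta$ or $\varepsilon$. Inequalities hold for large $N$ when these parameters are fixed. We write $h$ for differential entropy. Note that $\mathbb En/N^2\to\alpha+\gamma\rho$, and that $S$ has entropy $NPh_2(\rho)$.

**Upper bound.** Given $S$, the vector $u$ is standard Gaussian in $E_S$. Fix $a>0$ and put $\Gamma=(H+a)^{-1}$. In the Gibbs variational principle, use as trial measure the law of $v=u+\sigma e$, where $e\sim N(\Gamma J^{\rm T}Z,\Gamma)$. Then
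$$
Y-f(v)=\sigma(Z-Je)-\sigma^2f(e).
$$
Since $0\preceq J\Gamma J^{\rm T}\preceq I$,
$$
\mathbb E\|Z-Je\|^2=\mathbb E\operatorname{Tr}\big[(I-J\Gamma J^{\rm T})^2+J\Gamma J^{\rm T}\big]\le MP .
$$
Given $u$, the vector $e$ is centered Gaussian with covariance at most $2/a$. Its two matrix components therefore have operator norm $O_a(\sqrt N)$ in every moment, and $\mathbb E\|f(e)\|^2\le C_aN^2$.

The mean relative entropy of the trial measure with respect to the prior is at most $-\frac12\mathbb E\ln\det(\sigma^2\Gamma)+C_a\sigma^2N^2$. Adding the entropy of $S$, we get
$$
I(u;Y)\le NPh_2(\rho)+\mathbb En\ln\frac1\sigma+\frac12\mathbb E\ln\det(H+a)+C_a\sigma N^2. \tag{16}
$$
Letting $N\to\infty$, $\sigma\to0$ and $a\to0$, in this order, proves the upper bound.

**Local lower bound.** We supply side information $V$ and use
$$
I(u;Y)=I(u;Y,V)-I(u;V\mid Y).
$$
Call the last term the *cost* of $V$. Appending a discrete variable raises the cost by at most its entropy. Two elementary facts will control it.

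* An integer random vector with $O(N^2)$ coordinates and mean $\ell_1$ norm at most $\eta N^2$ has entropy at most $\varphi(\eta)N^2$, where $\varphi$ is finite and $\varphi(0+)=0$. This follows by comparing each coordinate with a two-sided geometric law.
* A matrix $A$ with $O(N)$ rows and columns has a rounding $\bar A$ to the grid $(\delta/C)\mathbb Z$ with $\|\bar A-A\|_{\rm op}\le\delta\sqrt N$ and $\|\bar A\|_1\le2\|A\|_1$, where $\|\cdot\|_1$ is the entrywise norm. Independent unbiased rounding of the entries achieves both with positive probability.

**Lemma 3.** *There is $\delta_0>0$ with the following property. Let $\sigma\le\delta\le\delta_0$. Suppose that $(Y,V)$ determines $S$ and a pair $\bar u$ whose components are within $\delta\sqrt N$ of $D$ and $X$ in operator norm. Then $I(u;Y,V)\ge N^2(\mathcal I(\sigma)-C\delta)$.*

*Proof.* Let $\bar J$ be the derivative of $f$ at $\bar u$, restricted to $E_S$, and let $\bar H=\bar J^{\rm T}\bar J$. Then $\|\bar J-J\|_{\rm op}\le2\delta$.

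Put $e=J^+Z$ if $\lambda_{N+1}\ge\lambda_*/2$, and $e=0$ otherwise. Given $u$, this is a Gaussian vector with bounded covariance, and w.h.p. $J^{\rm T}(Z-Je)=0$. So w.h.p. the point $v_0=u+\sigma e$ satisfies
$$
\|v_0-\bar u\|_{\rm op}\le C\delta\sqrt N,\qquad\|\bar J^{\rm T}(Y-f(v_0))\|\le C\delta\sigma N, \tag{17}
$$
where the first bound applies to both components.

Append to $V$ the coordinates of $v_0$ along the $N$ lowest eigenvectors of $\bar H$, rounded to integers. Their entropy is $O(N\ln N)$. Using only $(Y,V)$, choose $\hat u\in E_S$ that satisfies (17) and agrees with these rounded coordinates to within $1/2$.

Since $f$ is quadratic, $f(\hat u)-f(v_0)$ is its derivative at the midpoint applied to $\hat u-v_0$. Hence
$$
\|\bar H(\hat u-v_0)\|\le C\delta\sigma N+C\delta\|\hat u-v_0\|.
$$
By Theorem 2, all other eigenvalues of $\bar H$ are bounded below when $\delta_0$ is small. It follows that
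$$
\|\hat u-u-\sigma e\|\le C\delta\sigma N. \tag{18}
$$
On the exceptional event, append instead a flag and a rounding of $v_0$ to $\delta\sigma\mathbb Z$, and take this rounding as $\hat u$. By the first fact, the added entropy is $o(N^2)$. Now (18) always holds.

The matrix $\Lambda=(1+\delta)\bar H+9\delta$ is determined by $(Y,V)$ and satisfies
$$
H+\delta\preceq\Lambda\preceq(1+\delta)^2H+25\delta .
$$
By (18) and $\mathbb E\,e^{\rm T}He\le\mathbb En$,
$$
\mathbb E(u-\hat u)^{\rm T}\Lambda(u-\hat u)\le\sigma^2(\mathbb En+C\delta N^2).
$$
Comparison with the Gaussian law $N(\hat u,\sigma^2\Lambda^{-1})$ on $E_S$ yields
$$
h(u\mid Y,V)\le\frac{\mathbb En}2\ln(2\pi\mathrm e\sigma^2)-\frac12\mathbb E\ln\det(H+\delta)+C\delta N^2 .
$$
Subtract this from $NPh_2(\rho)+\frac12\mathbb En\ln(2\pi\mathrm e)$, and use $L(\delta,\delta)\ge L_0$. Removing the appended variables loses only $o(N^2)$. $\square$

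Revealing $S$ and a rounding of $u$ with $\delta=\delta_0$ costs $O(N^2)$. Lemma 3 and (16) therefore give the preliminary estimate
$$
I(u;Y)=N^2(\alpha+\gamma\rho)\ln(1/\sigma)+O(N^2), \tag{19}
$$
with a constant independent of small $\sigma$. It remains to meet the hypothesis of Lemma 3 at vanishing cost.

**Contribution of distant solutions.** As is usual in Bayes-optimal inference, we break the permutation symmetry by a weak side channel
$$
\tilde D=\sqrt\varepsilon\,D+Z',
$$
with $Z'$ an independent standard Gaussian matrix. It costs at most $\varepsilon MN/2$.

Let $u'=(D',X')$ be a conditionally independent sample of $u$ given $(Y,\tilde D)$. Appending $u'$ costs nothing, and $u$ and $u'$ are exchangeable given $(Y,\tilde D)$. Below, $\eta$ denotes any quantity with $\lim_{\sigma\to0}\limsup_N\eta=0$ at fixed $\varepsilon$.

*Subspaces.* Let $\Pi_l$ project onto the orthogonal complement of $\{d_i:i\in s_l\}$, and define $\Pi_l'$ likewise from $u'$. Write $y$ for the last sample, $Y_-$ for the preceding ones, and $\Pi,\Pi'$ for the last projections.

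The entropy of a sample given its predecessors decreases with its index. Apply (19) at $\gamma$ and at a fixed ratio in $(\gamma_*,\gamma)$, and subtract. This gives the first of the inequalities
$$
h(y\mid Y_-)\le(M-\rho N)\ln\sigma+CN,\qquad h(y\mid D)\ge(M-\rho N)\ln\sigma-CN .
$$
The second holds because $y$ is Gaussian given $(D,s_P)$, and the active columns of $D/\sqrt N$ are well conditioned w.o.p.

With $\mathcal F=(Y_-,\tilde D)$, conditional independence and exchangeability give
$$
I(y;D'\mid D,\mathcal F)\le I(y;D'\mid\mathcal F)=I(y;D\mid\mathcal F)\le h(y\mid Y_-)-h(y\mid D)\le CN .
$$
The two supports of the last sample have entropy at most $2N\ln2$. Thus
$$
h(y\mid\Pi,\Pi')\ge(M-\rho N)\ln\sigma-CN .
$$

On the other hand, $\mathbb E\,y^{\rm T}(\Pi+\Pi'+\sigma^2)y\le C\sigma^2N$. Gaussian comparison gives
$$
h(y\mid\Pi,\Pi')\le M\ln\sigma-\tfrac12\mathbb E\ln\det(\Pi+\Pi'+\sigma^2)+CN .
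$$
Factor out $\det(\Pi+\sigma^2)$. Since $(\Pi+\sigma^2)^{-1}\succeq\sigma^{-2}(I-\Pi)$ and $\ln(1+z/\sigma^2)\ge2z\ln(1/\sigma)$ for $z\in[0,1]$, we obtain
$$
\tfrac12\ln\det(\Pi+\Pi'+\sigma^2)\ge|s_P|\ln\sigma+\ln(1/\sigma)\operatorname{Tr}\Pi'(I-\Pi).
$$
Combining the last three displays and using exchangeability, we find for every $l$ that
$$
\mathbb E\|\Pi_l-\Pi'_l\|^2=2\,\mathbb E\operatorname{Tr}\Pi'(I-\Pi)\le\frac{CN}{\ln(1/\sigma)}. \tag{20}
$$

*Supports.* If $i\in s_l$ then $\Pi_ld_i=0$. Otherwise $d_i$ is independent of $\Pi_l$ given $s_l$. Hence, in $L^1$,
$$
N^{-1}\tilde d_i^{\rm T}\Pi_l\tilde d_i=(\alpha-\rho)\big(1+\varepsilon(1-S_{il})\big)+o(1).
$$
The same holds with $\Pi_l'$ and $S'_{il}$. Moreover,
$$
\sum_i\big|\tilde d_i^{\rm T}(\Pi_l-\Pi'_l)\tilde d_i\big|\le\|\tilde D\|\,\|\tilde D\|_{\rm op}\,\|\Pi_l-\Pi'_l\| .
$$
So (20) gives $\mathbb E|s_l\triangle s_l'|\le\eta N$.

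*Dictionary.* Because $\Pi_l'd_i'=0$ for $i\in s_l'$,
$$
\mathbb E\sum_{i\in s_l}\|\Pi_ld_i'\|^2\le\mathbb E\Big[\|D'\|_{\rm op}^2\big(\|\Pi_l-\Pi'_l\|^2+|s_l\setminus s'_l|\big)\Big]\le\eta N^2 .
$$
By Cauchy–Schwarz, a bound of the same form holds with weights $X_{il}^2$ in the sum. Theorem 2 gives, w.h.p. and for every $i$,
$$
\frac1N\sum_lX_{il}^2\|\Pi_ld_i'\|^2=\min_B\|J(d'_ie_i^{\rm T},B)\|^2\ge\frac{\lambda_*}{2}\operatorname{dist}(d_i',\mathbb Rd_i)^2 .
$$
All atoms have norm $(1+o(1))\sqrt M$ w.h.p. After changing the signs of some columns of $D'$ and of the corresponding rows of $X'$, we therefore have $\mathbb E\|D-D'\|^2\le\eta N^2$. Appending these signs costs at most $N\ln2$. Exceptional events contribute $o(N^2)$ to the squared errors, here and below, by fourth moment bounds.

*Coefficients.* The support estimate and Cauchy–Schwarz give $\mathbb E\|X'-\mathcal SX'\|^2\le\eta N^2$. Both $f(u)$ and $f(u')$ are within $C\sigma N$ of $Y$ in root mean square. With the dictionary estimate, this implies
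$$
N^{-1}\,\mathbb E\|D(X-\mathcal SX')\|^2\le\eta N^2 .
$$
W.o.p., the columns of $D/\sqrt N$ indexed by $s_l$ are uniformly well conditioned for all $l$. Hence $\mathbb E\|X-X'\|^2\le\eta N^2$.

Finally, append the difference of the supports $S$ and $S'$, and a rounding of $u-u'$ at scale $\delta$. By the two facts above, their cost divided by $N^2$ tends to zero as $N\to\infty$ and then $\sigma\to0$, at fixed $\delta$ and $\varepsilon$. The hypothesis of Lemma 3 now holds, so
$$
\liminf_{\sigma\to0}\ \liminf_{N\to\infty}\big(N^{-2}I(u;Y)-\mathcal I(\sigma)\big)\ge-C\delta-\alpha\varepsilon/2 .
$$
Letting $\delta,\varepsilon\to0$ proves Theorem 3. $\square$

## References

[1] M. Aharon, M. Elad and A. M. Bruckstein, *Linear Algebra Appl.* **416** (2006) 48.

[2] A. Sakata and Y. Kabashima, Statistical mechanics of dictionary learning, arXiv:1203.6178.

[3] A. Sakata and Y. Kabashima, Sample complexity of Bayesian optimal dictionary learning, arXiv:1301.6199.

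[4] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, *IEEE Trans. Inf. Theory* **62** (2016) 4228.

[5] A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová, Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising, arXiv:2110.08775.

[6] J. Barbier, F. Camilli, J. Ko and K. Okajima, On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance, arXiv:2411.01974.

[7] M. Sitharam, M. Tarifi and M. Wang, An incidence geometry approach to dictionary learning, arXiv:1402.7344.

[8] R. Gribonval, R. Jenatton and F. Bach, Sparse and spurious: dictionary learning with noise and outliers, arXiv:1407.5155.

[9] A. Jung, Y. C. Eldar and N. Görtz, On the minimax risk of dictionary learning, arXiv:1507.05498.

[10] A. M. Tulino, G. Caire, S. Shamai and S. Verdú, *IEEE Trans. Inf. Theory* **56** (2010) 1187; G. W. Anderson and B. Farrell, *Adv. Math.* **255** (2014) 381.

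[11] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[12] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* **1317** (1988) 84.

[13] J. A. Tropp, *Found. Comput. Math.* **12** (2012) 389.

[14] F. Lehner, *Amer. J. Math.* **121** (1999) 453.

[15] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* **234** (2023) 419.

[16] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach to strong convergence, arXiv:2405.16026.

[17] U. Haagerup and S. Thorbjørnsen, *Doc. Math.* **4** (1999) 341.
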